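\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{algo}{Estimator}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcR}{\mathcal{R}}

\title{\bf A Short Proof of the Mean Square Rate\\ for Adversarial Riesz Representers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Riesz representer can be estimated over a general function space by solving a penalized min-max problem. Chernozhukov, Newey, Singh, and Syrgkanis bound the mean square error of this estimator in terms of a critical radius. We give a short proof of their theorem. The payoff of the game changes sign under a reflection, so a single one-sided inequality controls the objective at both the estimator and its comparator. That inequality follows from one application of Talagrand's inequality, on one ball, and a rescaling. The argument needs no localized uniform law, peeling, or union bound. It also yields a sharper bound under a weaker condition on the penalties.
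\end{abstract}

\section{Introduction and related work}\label{sec:intro}

Treatment effects and policy effects can often be written as $\E\{m(Z;g_0)\}$, where $g_0$ is a regression and $m$ is linear in its second argument. Debiased inference on such a parameter relies on the Riesz representer, the function $a_0$ for which $\E\{m(Z;g)\}=\E\{a_0(X)g(X)\}$. In the case of the average treatment effect, $a_0$ is a signed inverse propensity score.

Chernozhukov, Newey, Singh, and Syrgkanis \cite{cnss}, hereafter CNSS, estimate $a_0$ within a class $\mcA$ by letting an adversary search for violations of this identity. Their main result \cite[Theorem 1]{cnss} is the high probability bound
\begin{equation}\label{eq:cnss}
\|\hat a-a_0\|_2=O\left(M^2\bar\delta+\mu\|a_*\|_{\mcA}^2/\bar\delta\right).
\end{equation}
Here $M$ is a continuity constant, $\mu$ is a penalty level, $a_*$ is the best approximation to $a_0$ in $\mcA$, and $\bar\delta$ sums a critical radius, an approximation error, and a confidence term.\footnote{Numbering and notation follow the April 2024 draft of \cite{cnss}.} The class $\mcA$ may be nonconvex, unbounded, and mis-specified.

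Their proof has six steps and imports two localized uniform laws. One compares empirical and population norms \cite[Theorem 14.1]{wainwright}. The other controls Lipschitz losses of vector valued functions \cite[Lemma 14]{fs}. How much of this apparatus does the theorem need?

\textbf{Contributions.}
Our main contribution is a proof in three short steps that uses neither law. Its only external inputs are Talagrand's inequality and the scalar contraction inequality, which are the basic tools behind such laws. Two choices make it short. First, we test $\hat a$ against exactly half of $a_*-\hat a$. The resulting payoff is the negative of a payoff of $a_*$, so an upper bound at $a_*$ is also a lower bound at $\hat a$. Second, we treat the linear and quadratic parts of that payoff as a single empirical process.

As a by-product, we improve \eqref{eq:cnss} to $O(\sqrt M\,\bar\delta+\sqrt\mu\,\|a_*\|_{\mcA})$, and we allow the two players to use the same penalty level.

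\textbf{Key connections.}
The closest work is the proof in \cite{cnss}, which adapts an argument of Dikkala et al.\ \cite{dikkala} for instrumental variable regression. From these papers we keep the rescaling of test functions into a norm ball, the use of symmetry, and the way in which one penalty absorbs the other. CNSS also test in the direction $a_*-\hat a$, but with a data dependent step length.

When $a_*=a_0$, our half step is the adversary's population best response. Substituting that response is a familiar device in later work on minimax estimation, such as Bennett et al.\ \cite{bennett}. That paper, and its adaptive extension \cite{tan}, treat uniformly bounded classes with an empirical $L_2$ penalty, so they do not cover \eqref{eq:cnss}. Riesz regression \cite{cnqs} is a different estimator, and its rates also go through \cite{fs}; see \cite{vdl} for a recent guide to this style of analysis. We are not aware of another proof of \eqref{eq:cnss} in its full generality.

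Three further ideas come from learning theory. Rescaling a star-shaped class to a single radius, in place of peeling, is due to Mendelson \cite{mendelson}; see also \cite[Section 3.1.4]{bbm}. Keeping a negative square inside the process is the idea behind offset complexity \cite{lrs}. Comparing hypotheses through antisymmetric matches is the idea behind tournaments \cite{lm}. What we add is the observation that, combined, these reduce the CNSS theorem to one inequality.

Section~\ref{sec:algo} recalls the estimator and gives the reflection identity. Section~\ref{sec:rate} states the rate, and Section~\ref{sec:discussion} compares the two proofs. Appendix~\ref{sec:proof} contains the complete proof. Appendix~\ref{sec:details} explains the conventions under which we read \eqref{eq:cnss}.

\section{Adversarial estimation and a reflection identity}\label{sec:algo}

\textbf{Functionals and function spaces.}
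We observe independent copies $Z_1,\dots,Z_n$ of $Z$, and $X$ is a subvector of $Z$. Write $\E_n$ for the sample average, and $\|\cdot\|_2$ and $\|\cdot\|_{2,n}$ for the population and sample $L_2$ norms. As usual, suprema are taken to be measurable.

Let $\mcA$ be a set of square integrable functions of $X$, with a norm or seminorm $\|\cdot\|_{\mcA}$ on its linear span. The test functions are
\[
\mcF=\{s(a-a'):a,a'\in\mcA,\ 0\le s\le1\}.
\]
This class is closed under multiplication by scalars in $[-1,1]$. The map $f\mapsto m(z;f)$ is linear, and $a_0\in L_2$ satisfies $\E\{m(Z;f)\}=\E\{a_0(X)f(X)\}$ for all $f\in\mcF$.

\begin{assumption}[Mean square continuity]\label{ass:cont}
For some $M\ge1$, every $f\in\mcF$ satisfies $\E\{m(Z;f)^2\}\le M\|f\|_2^2$.
\end{assumption}

\textbf{The estimator.}
Denote the unpenalized payoff by
\[
\ell_n(a,f)=\E_n\{m(Z;f)-a(X)f(X)-f(X)^2\}.
\]

\begin{algo}[CNSS]\label{algo:main}
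Given penalty levels $\lambda$ and $\mu$, let
\[
\hat a\in\argmin_{a\in\mcA}J(a),\qquad
J(a)=\sup_{f\in\mcF}\left\{\ell_n(a,f)-\lambda\|f\|_{\mcA}^2\right\}+\mu\|a\|_{\mcA}^2.
\]
\end{algo}

\textbf{Reflection.}
For any $a$ and $h$, linearity of $m$ gives
\begin{equation}\label{eq:reflect}
\ell_n(a+2h,-h)=\E_n\{-m(Z;h)+a(X)h(X)+h(X)^2\}=-\ell_n(a,h).
\end{equation}
To interpret this identity, let $L_n(a)=\E_n\{a(X)^2-2m(Z;a)\}$ be the loss of Riesz regression \cite{cnqs}. Then $4\ell_n(a,h)=L_n(a)-L_n(a+2h)$, and \eqref{eq:reflect} exchanges the two hypotheses being compared.

\section{Mean square rate via one empirical process}\label{sec:rate}

\textbf{Background on the critical radius.}
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the data. The global and local Rademacher complexities of a class $\mcH$ are
\[
\mcR(\mcH)=\E\left\{\sup_{\phi\in\mcH}\frac1n\sum_{i=1}^n\varepsilon_i\phi(Z_i)\right\},\qquad
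\mcR(u;\mcH)=\mcR(\{\phi\in\mcH:\|\phi\|_2\le u\}).
\]
If $\mcH$ has range in $[-b,b]$, a critical radius of $\mcH$ is any $u>0$ with $\mcR(u;\mcH)\le u^2/b$.

\begin{assumption}[Critical radius]\label{ass:crit}
For some $B,b>0$, each of the classes $\mcF_B=\{f\in\mcF:\|f\|_{\mcA}^2\le B\}$ and $m\circ\mcF_B=\{m(\cdot\,;f):f\in\mcF_B\}$ has range in $[-b,b]$ and a critical radius at most $\delta_n$.
\end{assumption}

Let $\mcH$ be either class, with critical radius $u_0\le\delta_n$, and let $u\ge\delta_n$. Multiplication by $u_0/u$ maps the $L_2$ ball of radius $u$ in $\mcH$ into the ball of radius $u_0$ in $\mcH$. Hence
\begin{equation}\label{eq:scale}
\mcR(u;\mcH)\le(u/u_0)\,\mcR(u_0;\mcH)\le u\delta_n/b.
\end{equation}

\textbf{Main result.}
We state the bound for an arbitrary nonrandom comparator $a_*$.

\begin{theorem}[Mean square rate]\label{thm:main}
Let Assumptions~\ref{ass:cont} and~\ref{ass:crit} hold. Fix a bounded $a_*\in\mcA$ and $\zeta\in(0,1)$, and suppose that
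\[
\delta\ge\max\left\{\delta_n,\ \|a_*-a_0\|_2,\ \sqrt{\log(1/\zeta)/n}\right\},\qquad \mu\ge\lambda\ge\delta^2/B.
\]
Put $\sigma=\sqrt M+\|a_*\|_\infty$ and $k=16(1+b)^2/b$. With probability at least $1-\zeta$,
\[
\|\hat a-a_0\|_2\le 4k^3\sigma\delta+4k\sqrt\mu\,\|a_*\|_{\mcA}.
\]
\end{theorem}

To recover the CNSS theorem, let $a_*$ minimize $\|a-a_0\|_2$ over $\mcA$, and set
\[
\bar\delta=\delta_n+\|a_*-a_0\|_2+c_0\sqrt{\log(c_1/\zeta)/n}.
\]
CNSS leave the universal constants $c_0,c_1$ unspecified; any values at least one will do here. As in their proof, $O(\cdot)$ hides factors that depend on $b$. Their proof also takes $|a_*|\le b$, and Appendix~\ref{sec:details} shows that some such condition is unavoidable. We cover that case and also the case $a_*\in\mcF$, which is automatic when $0\in\mcA$.

\begin{corollary}[Theorem 1 of CNSS]\label{cor:cnss}
Let Assumptions~\ref{ass:cont} and~\ref{ass:crit} hold, with $|a_*|\le b$ or $a_*\in\mcF$. If $\mu\ge6\lambda\ge12\bar\delta^2/B$, then with probability at least $1-\zeta$,
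\[
\|\hat a-a_0\|_2=O\left(\sqrt M\,\bar\delta+\sqrt\mu\,\|a_*\|_{\mcA}\right)
=O\left(M^2\bar\delta+\mu\|a_*\|_{\mcA}^2/\bar\delta\right).
\]
If also $\mu\le C\bar\delta^2/B$ for a constant $C$, the error is $O[\bar\delta\max\{M^2,\|a_*\|_{\mcA}^2/B\}]$.
\end{corollary}

The unpenalized estimator of \cite[Corollary 3]{cnss} is the special case of Theorem~\ref{thm:main} in which $\|\cdot\|_{\mcA}$ is the zero seminorm. Then $\mcF_B=\mcF$ and both penalties vanish.

\section{Discussion}\label{sec:discussion}

Both proofs start from $J(\hat a)\le J(a_*)$. CNSS bound the two sides by separate arguments. For the upper bound, they extend each of their two uniform laws from $\mcF_B$ to $\mcF$ and combine the results. For the lower bound, they center the supremum, distinguish whether $\|\hat a-a_*\|_2$ exceeds $\bar\delta$, shrink the test function accordingly, and apply the norm comparison in both directions.

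In our proof, the identity \eqref{eq:reflect} replaces the whole lower bound argument, and one direct concentration bound replaces the two uniform laws. The sharper rate has the same source: the half step keeps the lower bound quadratic in $\|\hat a-a_*\|_2$, whereas a shrunken step makes it linear. We have not optimized the dependence on $b$, and we do not revisit the inference theorems of \cite{cnss}.

\appendix

\section{Proof of the mean square rate}\label{sec:proof}

\subsection{Two classical inequalities}

\textbf{Talagrand's inequality.}
Suppose every $\phi\in\mcH$ satisfies $|\phi|\le U$ and $\|\phi\|_2\le v$. For any $\delta>0$, with probability at least $1-e^{-n\delta^2}$,
\[
\sup_{\phi\in\mcH}(\E_n\phi-\E\phi)\le4\mcR(\mcH)+2v\delta+3U\delta^2.
\]
This is Bousquet's version after symmetrization: take $\alpha=1$ and $x=n\delta^2$ in \cite[Theorem 2.1]{bbm}, and round the constants up.

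\textbf{Contraction.}
Suppose $\mcH$ has range in $[-b,b]$, and $q(z,u)$ is bounded and $L$-Lipschitz in $u\in[-b,b]$. Then the class $\{z\mapsto q(z,\phi(z)):\phi\in\mcH\}$ has Rademacher complexity at most $L\,\mcR(\mcH)$. This is the Ledoux--Talagrand inequality in the form \cite[Lemma 26.9]{ssbd}, applied conditionally on the data.

\subsection{The argument}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\psi_f=m(Z;f)-a_*(X)f(X)$, which is linear in $f$, so that $\ell_n(a_*,f)=\E_n\psi_f-\|f\|_{2,n}^2$. Let $r=k\delta$, and note that $\sigma\ge1$ and $k\ge\max(1,b)$.

\begin{enumerate}
\item \emph{Concentrating on one ball.}
Let $\mcK=\{g\in\mcF_B:\|g\|_2\le r\}$, and let $\mcH$ consist of the functions $\phi_g=\psi_g/\sigma-g^2$ for $g\in\mcK$. By the assumptions, $|\psi_g|\le\sigma b$ and $\|\psi_g\|_2\le\sigma r$. By Riesz representation, $\E\psi_g=\E\{(a_0-a_*)g\}\le r\delta$. Therefore
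\[
|\phi_g|\le(1+b)b,\qquad \|\phi_g\|_2\le(1+b)r,\qquad \E\phi_g\le r\delta-\|g\|_2^2.
\]
Moreover, $\phi_g$ is the sum of $m(Z;g)/\sigma$ and $-a_*g/\sigma-g^2$, and the latter is a $(1+2b)$-Lipschitz function of $g(X)\in[-b,b]$. Contraction and \eqref{eq:scale} give
\[
\mcR(\mcH)\le\sigma^{-1}\mcR(\sigma r;m\circ\mcF_B)+(1+2b)\,\mcR(r;\mcF_B)\le2(1+b)r\delta/b.
\]
Apply Talagrand's inequality and use $b\delta\le r$. With probability at least $1-\zeta$, every $g\in\mcK$ satisfies
\[
\E_n\phi_g+\|g\|_2^2\le r\delta+(1+b)(8/b+2+3)\,r\delta\le\frac{8(1+b)^2}{b}\,r\delta=\frac{r^2}{2}.
\]
The rest of the proof takes place on this event. Since $\mcK=-\mcK$, we have
\begin{equation}\label{eq:local}
|\E_n\psi_g|/\sigma-\|g\|_{2,n}^2\le r^2/2-\|g\|_2^2\qquad\text{for all }g\in\mcK.
\end{equation}

\item \emph{Rescaling.}
Given $f\in\mcF$, define $t>0$ by
\[
t^2=k^4\sigma^2+\|f\|_2^2/r^2+\|f\|_{\mcA}^2/B.
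\]
Then $t\ge k^2\sigma\ge1$ and $f/t\in\mcK$. Taking $g=f/t$ in \eqref{eq:local} and multiplying by $t^2/k^2$,
\[
\ell_n(a_*,f)\le\frac{t}{k^2\sigma}|\E_n\psi_f|-\frac{\|f\|_{2,n}^2}{k^2}\le\frac{t^2\delta^2}{2}-\frac{\|f\|_2^2}{k^2}.
\]
Substitute for $t^2$, use $\lambda\ge\delta^2/B$, and put $D=k^4\sigma^2\delta^2/2$. This yields
\begin{equation}\label{eq:key}
\ell_n(a_*,f)-\lambda\|f\|_{\mcA}^2\le D-\frac{\|f\|_2^2}{2k^2}\qquad\text{for all }f\in\mcF.
\end{equation}

\item \emph{Reflecting.}
By \eqref{eq:key}, $J(a_*)\le D+\mu\|a_*\|_{\mcA}^2$. Let $h=(\hat a-a_*)/2$, so that $\pm h\in\mcF$. Test $\hat a=a_*+2h$ against $-h$. By \eqref{eq:reflect} and then \eqref{eq:key},
\[
J(\hat a)\ge-\ell_n(a_*,h)-\lambda\|h\|_{\mcA}^2+\mu\|\hat a\|_{\mcA}^2
\ge\frac{\|h\|_2^2}{2k^2}-D-2\lambda\|h\|_{\mcA}^2+\mu\|\hat a\|_{\mcA}^2.
\]
The triangle inequality and $\lambda\le\mu$ give $2\lambda\|h\|_{\mcA}^2\le\mu\|\hat a\|_{\mcA}^2+\mu\|a_*\|_{\mcA}^2$. Thus $J(\hat a)\le J(a_*)$ implies $\|h\|_2^2/(2k^2)\le2D+2\mu\|a_*\|_{\mcA}^2$, that is,
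\[
\|\hat a-a_*\|_2^2\le8k^6\sigma^2\delta^2+16k^2\mu\|a_*\|_{\mcA}^2.
\]
Take square roots and add $\|a_*-a_0\|_2\le\delta$. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cnss}]
If $a_*\in\mcF$, then $a_*/(1+\|a_*\|_{\mcA}/\sqrt B)\in\mcF_B$. So in either case $\|a_*\|_\infty\le b(1+\|a_*\|_{\mcA}/\sqrt B)$. Since $\bar\delta^2/B\le\mu$, it follows that
\[
\sigma\bar\delta\le(\sqrt M+b)\bar\delta+b\sqrt\mu\,\|a_*\|_{\mcA}.
\]
Theorem~\ref{thm:main} with $\delta=\bar\delta$ now gives the first bound. The second follows from $\sqrt M\le M^2$ and $2\sqrt\mu\,\|a_*\|_{\mcA}\le\bar\delta+\mu\|a_*\|_{\mcA}^2/\bar\delta$. Substituting $\mu\le C\bar\delta^2/B$ gives the last claim.
\end{proof}

\section{Details on conventions}\label{sec:details}

This appendix is not used in the proof. It shows that two conditions which we state, and which are implicit in the April 2024 draft of \cite{cnss}, cannot simply be dropped.

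\textbf{The constant $M$.}
The condition $M\ge1$ is explicit in the first version of \cite{cnss}. Without it, $\mcA=\{0\}$ would permit $M=0$, and the right side of \eqref{eq:cnss} would vanish for every $a_0$. That version also sets $b=1$ and writes $M$ for our $\sqrt M$. The first bound in Corollary~\ref{cor:cnss} implies \eqref{eq:cnss} under either normalization.

\textbf{The comparator $a_*$.}
CNSS use $|a_*|\le b$ in the second step of their proof. Assumption~\ref{ass:crit} constrains only differences of hypotheses, and with no condition on $a_*$ the bound \eqref{eq:cnss} fails.

To see this, let $Z=X$ equal $n$ or $-n$ with probability $1/(2n^2)$ each, and zero otherwise. The functional $m(z;f)=\{f(n)-f(-n)\}/(2n)$ has representer $a_0(x)=x$. Take $\mcA=\{a_0+s:s\in\R\}$ and $\|\cdot\|_{\mcA}=\|\cdot\|_2$, so that $a_*=a_0$ and $\|a_*\|_{\mcA}=1$. Then $\mcF$ consists of the constants, on which $m$ vanishes. Both assumptions hold with $M=B=b=1$ and $\delta_n=n^{-1/2}$. With $\zeta=n^{-2}$ and $\mu=6\lambda=12\bar\delta^2$, the right side of \eqref{eq:cnss} tends to zero. However,
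\[
J(a_0+s)=\frac{(\E_nX+s)^2}{4(1+\lambda)}+\mu(1+s^2),
\qquad\text{so}\qquad
\|\hat a-a_0\|_2=\frac{|\E_nX|}{1+4\mu(1+\lambda)}.
\]
For $n\ge3$, exactly one observation is nonzero with probability $n^{-1}(1-n^{-2})^{n-1}\ge1/(2n)>\zeta$. On that event $|\E_nX|=1$, so the error tends to one.

\end{document}
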